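# Limits of longitudinal causal inference under self-censoring when the treatment is the shadow variable

Claude

*Autonomous unpublished manuscript*

## Abstract

In health records, whether an outcome is measured often depends on its value. Recent methods correct for this by using the treatment as a shadow variable, and obtain root-$n$ inference under an adjoint range condition. We determine how much precision this strategy can deliver. Suppose the treatment has $k$ levels and there are $d$ bounded continuous outcomes, and let $m$ be the largest integer with $\binom{m+d}{d}\le k$. At every sample size, and at every law with bounded outcome densities and visit probabilities bounded away from one, some policy with good overlap has an outcome mean for which no honest confidence interval is shorter than a constant times $n^{-m/(2m+2)}$. This bound is attained, with constants free of $n$ and $k$. For a binary treatment and one outcome the best possible rate is therefore $n^{-1/4}$, and root-$n$ inference requires on the order of $(\log n)^d$ levels. For continuous treatments, a sharp version of the bound holds in terms of canonical correlations. We also classify the laws at which the effects of a single treatment decision are identified, and give an interval that is valid without a range condition. It attains the optimal rate in exponential-family dose–response models with suitably spaced doses.

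## 1 Introduction

Patients seek care because of how they feel, so the outcomes in a health record are a selected sample, and the selection depends on values that go unrecorded. Such self-censoring can be corrected with a shadow variable, which is associated with the outcome but has no further association with its being measured (D'Haultfœuille, 2010; Wang et al., 2014). In a causal analysis the treatment is a convenient candidate (Chen et al., 2023; Zuo et al., 2026).

Díaz (2026) develops this idea for longitudinal modified treatment policies. That paper replaces the usual completeness assumption by an adjoint range condition tailored to the target, and derives root-$n$ inference from it. It observes that the condition is restrictive for a binary treatment, and suggests enriching the treatment vector with doses and concomitant medications. This leaves open how rich the treatment must be, and what precision is available when the condition holds only approximately.

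We answer both questions. The answers come from the two roles that the treatment plays. It indexes the moment equations that correct for selection, and it also indexes the means to be estimated, so each additional level brings one new equation and one new target. A treatment that changes the outcome distribution substantially leaves some targets poorly identified. A treatment that changes it little is a weak shadow variable. No law escapes this trade-off, and we compute its exact order.

The closest earlier results concern linear functionals of solutions to conditional moment equations. Severini and Tripathi (2006, 2012) characterize their identification and show that a range condition is necessary for root-$n$ estimation. Li et al. (2023) and Bennett et al. (2023) construct estimators under such conditions. Santos (2012) and Freyberger and Horowitz (2015) study partial identification in instrumental-variable models. Smucler et al. (2025) prove that uniformly valid confidence sets must be wide at some laws when the equation can be arbitrarily ill-posed. Example 5 in the appendix of Díaz (2026) solves the range condition for one arm of a binary treatment.

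Our results go beyond this work in three ways. First, the lower bound holds at each law, including the most favorable one, whereas existing impossibility results exhibit an unfavorable law. Second, it is sharp simultaneously in the sample size and the richness of the treatment. Third, it covers discrete and continuous treatments by one argument. With a single time point it needs no causal interpretation, and applies to the regression of a self-censored outcome on any shadow variable.

We begin with exact identification, which makes the range of the adjoint closed under multiplication by the outcome. We then make that argument quantitative by following one polynomial through repeated multiplications. The resulting exponent is related to the sensitivity of the eigenvalues of a Jordan block (Trefethen and Embree, 2005). Finally, we construct matching intervals. That step uses the modulus-of-continuity method (Donoho, 1994; Cai and Low, 2004; Armstrong and Kolesár, 2018) and the bias–variance calculation for noisy finite differences (Fabian, 1967).

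## 2 Observed data and causal model

We use the observed-history model of Díaz (2026). Fix an outcome time $t+1$. Let $H$ be the record just before the treatment $A=A_t$, let $C=C_{t+1}$ be the next health state, and let $R=R_{t+1}$ indicate that $C$ is measured. The outcomes $Y=(Y_1,\dots,Y_d)$ are bounded coordinates of $C$, scaled to lie in $[-1/2,1/2]^d$. All variables take values in standard Borel spaces. We observe $n$ independent copies of $O$, which consists of $(H,A,R)$ together with $C$ when $R=1$.

**Assumption 1 (Shadow exclusion and positivity).** $P(R=1\mid H,A,C)=\pi(H,C)>0$ almost surely.

Let $\mathcal M$ be the set of laws of $(H,A,C,R)$ satisfying Assumption 1. The *bridge* is $\beta=1/\pi$.

Under sequential randomization and support conditions, the mean of the $i$th outcome under a policy is
$$
\theta_i(\omega)=E\{W(H)\,\omega(A,H)\,Y_i\}
$$
(Díaz et al., 2023; Díaz, 2026). Here $W\ge0$ is the product of the policy density ratios before time $t$, with $W=1$ if $t=1$, and $\omega$ is the density ratio of the rule used at time $t$. We fix the earlier part of the policy and let the last rule range over
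$$
\mathcal D=\{\omega\ge0:\ E(\omega\mid H)=1,\ E(\omega^2\mid H)\le2\}.
$$
Each $\omega\in\mathcal D$ defines a randomized rule with good overlap.

The range condition of Díaz (2026, Assumption 7) asks for a square-integrable $\lambda$ such that
$$
E\{W\omega Y_i-\lambda(A,H)\mid H,C\}=0. \tag{1}
$$
We do not assume it.

A parameter is *identified at $P$* if it takes the same value at all laws in $\mathcal M$ that induce the same law of $O$. An interval is *honest over* $\mathcal N\subset\mathcal M$ if its coverage is at least $0.95$ at every law in $\mathcal N$. The precision available at $P$ is
$$
L_n(\theta;P,\mathcal N)=\inf\{E_P|I|:\ I\text{ is an honest interval for }\theta\text{ over }\mathcal N\}.
$$
The interval in this definition may be designed with knowledge of $P$. A lower bound on $L_n$ therefore applies to every honest procedure, including adaptive ones.

## 3 Causal effects when the treatment is the shadow variable

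### 3.1 Identification

Consider first one treatment decision, no baseline covariates, and one outcome coordinate $Y$. When $A$ has finitely many levels, each of positive probability, write $\mu_a=E(Y\mid A=a)$. Let $p_a$ be the density of $C$ given $A=a$ relative to the law of $C$, and let $l$ be the dimension of $\mathcal V=\operatorname{span}\{p_a\}$.

**Theorem 1 (Laws at which effects are identified).** *Suppose $P\in\mathcal M$ and $\pi\le1-\delta$ for some $\delta>0$.*

*(a) For any treatment space, if $\theta(\omega)$ is identified for all $\omega\in\mathcal D$, then every bounded $u(C)$ with $E(u\mid A)=0$ satisfies $E(u\mid A,Y)=0$.*

*(b) If $A$ has $k$ levels and every $\mu_a$ is identified, then $Y$ takes at most $k$ values.*

*(c) Suppose $A$ has finitely many levels and $Y$ has no atoms. All differences $\mu_a-\mu_{a'}$ are identified if and only if $p_a(C)=f(C)Q_a(Y)$ for a common function $f$ and monic polynomials $Q_a$ of degree $l-1$.*

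*(d) Suppose $A$ has finitely many levels and two outcomes have a joint Lebesgue density. All differences are identified for both outcomes if and only if $A$ is independent of $C$.*

When $C=Y$, the conclusion of (a) is bounded completeness. Target-specific range conditions thus imply bounded completeness once they are imposed for all policies in $\mathcal D$. For a binary treatment, (c) says that the effect is identified only when the likelihood ratio between arms has the form $(Y-s_1)/(Y-s_0)$ for constants $s_0,s_1$.

Failure of identification would matter little if the identified sets were narrower than the sampling error. They can in fact be arbitrarily narrow, so Theorem 1 does not settle what can be learned from $n$ patients. We turn to that question next.

### 3.2 A lower bound at every law

We return to arbitrary histories and $d$ outcomes. The following conditions are needed only on a measurable set $\mathcal G$ of histories. Let $w=E\{W\,1(H\in\mathcal G)\}$ be the probability of reaching that set under the policy.

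**Assumption 2 (Missingness and continuous outcomes).** There are constants $\delta\in(0,1/2]$ and $K<\infty$ such that, for $h\in\mathcal G$, $\pi(h,\cdot)\le1-\delta$ and $Y$ has a Lebesgue density at most $K$ given $(A,H=h)$.

**Assumption 3 (Resolution of the treatment).** There are an integer $k\ge1$ and a number $\kappa\le1$ with the following property. For each $h\in\mathcal G$, the inequality
$$
E\big[\{E(u(Y)\mid A,H=h)\}^2\mid H=h\big]\le\kappa^2E\{u(Y)^2\mid H=h\}
$$
holds for all $u$ in a subspace of $L^2(Y\mid H=h)$ of codimension at most $k$.

When the conditional expectation operator is compact, Assumption 3 says that at most $k$ canonical correlations between $A$ and $Y$ exceed $\kappa$, counting the trivial correlation of one. If $A$ has at most $k$ levels given the history, it holds for every $\kappa\ge0$. Define
$$
m=\max\Big\{j\ge0:\binom{j+d}{d}\le k\Big\},\qquad r_n(k,d)=n^{-m/(2m+2)}.
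$$

We compare $P$ with the following alternatives. For a small bounded function $u(h,c)$, let $Su(a,h)=E\{u(H,C)\mid A=a,H=h\}$. The *tilt* $P_u$ keeps the law of $(H,A)$ and sets
$$
P_u(dc\mid a,h)=\frac{1+u(h,c)}{1+Su(a,h)}\,P(dc\mid a,h),\qquad \pi_u=\frac{\pi}{1+u}. \tag{2}
$$
For a polynomial $Q$, let $\|Q\|_1$ be the sum of the absolute values of its coefficients. Call $P_u$ a *polynomial tilt* if $u=0$ outside $\mathcal G$ and each $u(h,\cdot)$ is a polynomial in $y$ with $\|u(h,\cdot)\|_1\le\delta$. All polynomial tilts belong to $\mathcal M$.

**Theorem 2 (Lower bound at every law).** *There is a constant $c>0$, depending only on $(d,K,\delta)$, for which the following holds. Let $P$ satisfy Assumptions 1–3 with $n^{-1/2}\le\kappa\le1$, and let $\mathcal N$ contain all polynomial tilts of $P$. Then for some outcome $i$ and some $\omega\in\mathcal D$,*
$$
L_n\{\theta_i(\omega);P,\mathcal N\}\ \ge\ c\,w\,n^{-1/2}\,\kappa^{-1/(m+1)}. \tag{3}
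$$
*In particular, if $A$ has at most $k$ levels given each history in $\mathcal G$, then for every $n$*
$$
\max_i\sup_{\omega\in\mathcal D}L_n\{\theta_i(\omega);P,\mathcal N\}\ \ge\ c\,w\,r_n(k,d). \tag{4}
$$
*If these are the same $k$ levels, each with positive probability throughout $\mathcal G$, then the bound $c\,w\,r_n(k,d)/k$ holds for a rule that assigns one fixed level on $\mathcal G$.*

For one outcome, $r_n(k,1)=n^{-(k-1)/(2k)}$. The table gives the exponent of $1/n$ in several cases. A zero means that the intervals cannot shrink.

| | $k=2$ | $k=3$ | $k=4$ | $k=6$ | $k=10$ |
|---|---|---|---|---|---|
| $d=1$ | 1/4 | 1/3 | 3/8 | 5/12 | 9/20 |
| $d=2$ | 0 | 1/4 | 1/4 | 1/3 | 3/8 |
| $d=3$ | 0 | 0 | 1/4 | 1/4 | 1/3 |

The tilts preserve the law of $(H,A)$ and multiply the bridge by a function that is smooth in the outcome. The bound therefore persists in randomized trials and under smoothness assumptions on how visits depend on the outcome. Records after time $t+1$ do not help in the observed-history model. Under $P_u$ they can be generated from the preceding record by the same kernels as under $P$, which leaves the likelihood ratio unchanged.

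The bound also holds for the *difference* between $\theta_i(\omega)$ and the mean under any comparator policy that never reaches $\mathcal G$, because the tilts leave the comparator's mean unchanged. For example, with $t\ge2$, one may compare a policy that treats at baseline with one that does not, taking $\mathcal G\subset\{A_1=1\}$. The exceptional laws of Theorem 1(c) give no protection for such longitudinal effects.

**Corollary 1 (Requirements for root-$n$ inference).** *In the setting of Theorem 2 with $w>0$, consider the requirement*
$$
\max_i\sup_{\omega\in\mathcal D}L_n\{\theta_i(\omega);P,\mathcal N\}\le Dn^{-1/2}.
$$

*(a) If it holds at sample size $n$ for a treatment with $k$ levels, then $k\ge c_1(\log n)^d$.*

*(b) If it holds for all $n$, then every pair $(k,\kappa)$ in Assumption 3 satisfies $\kappa\ge\exp(-c_2k^{1/d})$.*

*The positive constants $c_1,c_2$ depend only on $(d,K,\delta,w,D)$.*

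**Example 1 (Treatment continued through a missed visit).** Suppose treatment follows a deterministic continuation rule when there is no visit, as in Assumption 1 of Díaz (2026). On $\mathcal G=\{R_t=0\}$ the treatment then has one level given the history. Thus $m=0$ and $\omega=1$ on $\mathcal G$, and under Assumption 2 the lower bound is $cw$ for every supported policy and every $n$.

More directly, $u=\delta\{Y_i-E(Y_i\mid H)\}1_{\mathcal G}$ has $Su=0$. Its tilt preserves the observed law and moves the target by $\delta E\{W\operatorname{var}(Y_i\mid H)1_{\mathcal G}\}$. Hence (1) fails whenever the policy reaches such histories.

**Example 2 (A continuous dose).** Let $d=1$, let $A$ have any distribution on $[0,1]$, and suppose $p(y\mid a)\propto p_0(y)e^{ay}$ with $p_0$ bounded. Truncating the exponential series after $k$ terms verifies Assumption 3 for any $\kappa\ge C_0/k!$, where $C_0$ is an absolute constant. Choose the least $k$ with $C_0/k!\le n^{-1/2}$. Then (3) gives a lower bound of order
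$$
n^{-1/2}\,\frac{\log n}{\log\log n}.
$$
Even a continuous dose does not give root-$n$ inference uniformly over $\mathcal D$ in this model.

## 4 Interval estimation without the range condition

### 4.1 An honest interval

In this section the treatment probabilities are known, so $\Omega=W\omega$ is known. Let $\mathcal F$ be a separable reproducing kernel Hilbert space of measurable functions of $(h,c)$, with kernel bounded by one. For a known $M\ge2$, let $\mathcal M_M$ consist of the laws in $\mathcal M$ with the given treatment probabilities, $\|\beta\|_{\mathcal F}\le M$, and $E\Omega^2\le M$.

Choose a linear space $\Lambda$ of functions of $(a,h)$, of dimension $N$. It may contain all such functions when $(A,H)$ takes finitely many values, or be spanned by adjoint estimates fitted on separate data. Write $\mathbb P_n$ for the empirical mean and $\|\lambda\|_n^2=\mathbb P_n\lambda^2$. Define
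$$
\widehat{\mathcal B}=\Big\{v:\ \|v\|_{\mathcal F}\le M,\ \ |\mathbb P_n\{\lambda(Rv-1)\}|\le7\sqrt{MN/n}\,\|\lambda\|_n\ \text{ for all }\lambda\in\Lambda\Big\}
$$
and
$$
\widehat I=\Big[\min_{v\in\widehat{\mathcal B}}\mathbb P_n(Rv\Omega Y_i)-\frac{4M}{\sqrt n},\ \ \max_{v\in\widehat{\mathcal B}}\mathbb P_n(Rv\Omega Y_i)+\frac{4M}{\sqrt n}\Big]. \tag{5}
$$
The interval is empty if $\widehat{\mathcal B}$ is empty. Otherwise its endpoints are the values of two convex programs.

The extent to which $\lambda$ fails to solve (1) is measured by
$$
\operatorname{bias}(\lambda)=\sup_{\|v\|_{\mathcal F}\le1}E\{Rv(\Omega Y_i-\lambda)\}\ \le\ E\big|E(\Omega Y_i-\lambda\mid H,C)\big|. \tag{6}
$$
Let $\Phi_n=\inf_\lambda\{\operatorname{bias}(\lambda)+n^{-1/2}\|\lambda\|_2\}$, where the infimum is over all square-integrable $\lambda(A,H)$.

**Theorem 3 (Coverage and local optimality).** *The interval (5) is honest over $\mathcal M_M$ for every $n$. At every $P\in\mathcal M_M$,*
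$$
E_P|\widehat I|\le C_M\Big[n^{-1/2}+\inf_{\lambda\in\Lambda}\big\{\operatorname{bias}(\lambda)+\sqrt{N/n}\,\|\lambda\|_2\big\}\Big]. \tag{7}
$$
*If in addition $\|\beta\|_{\mathcal F}\le M/2$ and $\pi\le1-\delta$, then*
$$
L_n\{\theta_i(\omega);P,\mathcal M_M\}+n^{-1/2}\ \asymp\ \Phi_n+n^{-1/2}, \tag{8}
$$
*with constants depending only on $(M,\delta)$.*

When $(A,H)$ takes a fixed finite number of values, the single procedure (5) therefore has optimal length at every such law, up to a constant factor and a term of order $n^{-1/2}$. This holds whether or not the target is identified.

### 4.2 Attaining the lower bound

It suffices to consider one decision, no covariates and $C=Y$. Let $\mathcal F$ be a Sobolev space on the outcome cube, of integer order greater than $d/2$, with its norm scaled so that the kernel is at most one. Fix any bridge with $\|\beta\|_{\mathcal F}\le M/2$ and $1/\beta\le1-\delta$. Write
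$$
\overline L_n(P)=\max_i\sup_{\omega\in\mathcal D}L_n\{\theta_i(\omega);P,\mathcal M_M\}.
$$
Let $\mathcal P_k$ contain the laws with this bridge, $A$ uniform on $k$ levels, and conditional outcome densities at most two.

**Theorem 4 (Sharpness).** *There are positive constants $c,C$, depending only on $(d,\mathcal F,M,\delta)$, with the following properties.*

*(a) For all $n,k\ge1$,*
$$
c\,r_n(k,d)\ \le\ \inf_{P\in\mathcal P_k}\overline L_n(P)\ \le\ C\,r_n(k,d).
$$

*(b) For each $k\ge1$ and $\kappa\in(0,1]$, there is a law with the given bridge and $A$ uniform on $[0,1]$ that satisfies Assumptions 1–3 with $K=2$ and has*
$$
\overline L_n(P)\le C\,n^{-1/2}\kappa^{-1/(m+1)}\quad\text{for all }n.
$$

Thus neither (3) nor (4) can be improved. Both parts of Corollary 1 are also sharp in order. For instance, $m\ge\log n$ requires only $O\{(\log n)^d\}$ levels and gives $r_n\le e^{1/2}n^{-1/2}$.

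For fixed $k$, the favorable laws must change with $n$, since Theorem 1(b) excludes identification at any fixed one. The next result shows that the change can be a choice of dose spacing in a standard model.

**Proposition 1 (Exponential-family dose–response).** *Let $P\in\mathcal M_M$ have $A$ uniform on $k$ levels and*
$$
p(y\mid a)=p_0(y)\exp(\varepsilon x_a^\top y)/Z_a,\qquad 0<\varepsilon\le1,
$$
*where $p_0$ is any density on the cube and $x_a\in\mathbb R^d$. Use (5) with $\Lambda$ equal to all functions of $A$, for any outcome and any $\omega\in\mathcal D$.*

*(a) If no nonzero polynomial of degree at most $q$ vanishes at all the $x_a$, then*
$$
E_P|\widehat I|\le C\{\varepsilon^q+(\varepsilon\sqrt n)^{-1}\},
$$
*where $C$ depends only on $M$, $q$ and the $x_a$. Doses in general position allow $q=m$, and $\varepsilon=n^{-1/(2m+2)}$ then gives the rate $r_n(k,d)$.*

*(b) If $d=1$, $\varepsilon=1$, and $k=\lceil\log n/\log\log n\rceil$ doses are equally spaced on $[0,1]$, then $E_P|\widehat I|\le n^{-1/2+o(1)}$.*

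The interval does not use the exponential-family form, and remains valid if that form is wrong. Part (b) shows that nearly parametric precision is possible without making the treatment effects small.

**Example 3 (An on–off schedule).** Suppose a prescription specifies a schedule $a\in\{0,1\}^\ell$, and Assumption 1 holds for the whole schedule. Let carry-over be linear, with $x_a=\sum_{j=0}^{\ell-1}a_jF^j\xi$ for a matrix $F$ and a vector $\xi$.

If $d=1$ and the $x_a$ are distinct, Proposition 1 gives the rate $n^{-(1-2^{-\ell})/2}$. For general $d$, suppose $F$ is invertible and $\xi,F\xi,\dots,F^{d-1}\xi$ span $\mathbb R^d$. Then part (a) applies with $q=\lfloor\ell/d\rfloor$ (Appendix A.6). Varying the timing of one binary drug can thus supply the variation needed for several outcomes.

## 5 Conclusion

When the treatment is the shadow variable, attainable precision is limited by the number of treatment levels relative to the number of outcomes, or more generally by their canonical correlations. Theorems 2 and 4 give the exact order of this limit. They do not contradict root-$n$ theorems that assume (1). They show that (1) cannot hold across policies for a discrete treatment and a continuous outcome, and that no approximate version of it recovers the parametric rate with a fixed number of levels. Adding doses or schedules can help considerably, provided the exclusion restriction remains credible for them.

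The lower bound concerns a class of policies, and particular policies can be easier. The upper bounds assume known treatment probabilities and a known bound on the bridge norm. We have not treated the full-history model of Díaz (2026), whose further exclusion restrictions may carry additional information.

## A Proofs of main results

Throughout, $\sigma=n^{-1/2}$, and we take $\delta\le1/2$ without loss of generality. Define
$$
\Gamma_iu=\operatorname{cov}(Y_i,u\mid A,H)=S(Y_iu)-E(Y_i\mid A,H)\,Su.
$$
For a multi-index $\nu$, write $|\nu|=\sum_i\nu_i$ and $Y^\nu=\prod_iY_i^{\nu_i}$. Let $e_i$ be the $i$th unit multi-index.

### A.1 Auxiliary results

**Lemma 1 (Effect of a tilt).** *Suppose $|u|\le\delta$, and $\pi(h,\cdot)\le1-\delta$ at every history where $u(h,\cdot)$ is not identically zero. Then $P_u\in\mathcal M$ and*
$$
\theta_i(\omega;P_u)-\theta_i(\omega;P)=E(W\omega\Delta),\qquad \Delta=\frac{\Gamma_iu}{1+Su}.
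$$
*If $Su=0$, the two observed laws agree. If $E(Su)^2\le\delta/(16n)$, every interval honest over $\{P,P_u\}$ has $E_P|I|\ge|E(W\omega\Delta)|/2$.*

*Proof.* The kernel in (2) integrates to one and $0<\pi_u\le1$, so $P_u\in\mathcal M$. The conditional mean of $Y_i$ becomes $\{SY_i+S(Y_iu)\}/(1+Su)$, which exceeds $SY_i$ by $\Delta$. The law of $(H,A)$, and hence $W$ and $\omega$, is unchanged.

Next, $\pi_u\,P_u(dc\mid a,h)=\pi\,P(dc\mid a,h)/(1+Su)$. The law of $C$ given $(H,A,R=1)$ is therefore unchanged. The only observable change is that $\rho=P(R=1\mid A,H)$ becomes $\rho/(1+Su)$. The chi-squared divergence between the observed laws is
$$
E\Big\{\frac{\rho\,(Su)^2}{(1-\rho)(1+Su)^2}\Big\}\le\frac4\delta E(Su)^2,
$$
where the integrand is zero when $Su=0$.

Under the stated bound this is at most $1/(4n)$. The total variation distance between the two samples is then at most $(e^{1/4}-1)^{1/2}/2<0.3$. An honest interval contains both parameter values with $P$-probability at least $1-0.05-0.05-0.3>1/2$. ∎

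**Lemma 2 (Size of a polynomial in the outcome).** *There is $b=b(d,K)\in(0,1)$ with the following property. If $Y$ has density at most $K$ on $[-1/2,1/2]^d$ and $Q$ has degree at most $j$, where $j\ge1$, then $EQ(Y)^2\ge b^j\|Q\|_1^2$.*

*Proof.* Assume $Q\neq0$, and let $\|Q\|_\infty$ be its supremum on the cube. We use the inequality of Brudnyi and Ganzburg (1973): if $V\subset\mathbb R^d$ is a convex body and $G\subset V$ has positive Lebesgue measure, then
$$
\sup_V|Q|\le(4d|V|/|G|)^j\sup_G|Q|.
$$
It implies that the subset of the cube where $|Q|\le(8dK)^{-j}\|Q\|_\infty$ has measure at most $1/(2K)$, and hence probability at most $1/2$. Thus
$$
EQ(Y)^2\ge\tfrac12(8dK)^{-2j}\|Q\|_\infty^2.
$$

Now expand $Q$ in the products $\prod_iT_{\nu_i}(2y_i)$ of Chebyshev polynomials, with $|\nu|\le j$. There are at most $(d+1)^j$ terms, and orthogonality bounds each coefficient by $2^d\|Q\|_\infty$. The Chebyshev recurrence gives $\|T_r(2\,\cdot)\|_1\le5^r$. Hence $\|Q\|_1\le2^d\{5(d+1)\}^j\|Q\|_\infty$. Combining the two bounds proves the claim. ∎

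The next lemma is the main step. It finds a polynomial whose tilt is hard to detect but moves a conditional mean appreciably.

**Lemma 3 (Growth under multiplication by the outcome).** *Fix $h\in\mathcal G$, and suppose Assumptions 2 and 3 hold with $\sigma\le\kappa\le1$. Let $\|\cdot\|$ be the norm of $L^2(A\mid H=h)$. There are a polynomial $u(y)$ and an index $i$ such that*
$$
\|u\|_1\le1,\qquad\|Su\|\le\sigma,\qquad\|\Gamma_iu\|\ge\tfrac14b^2\sigma\kappa^{-1/(m+1)}.
$$

*Proof.* All expectations are conditional on $H=h$. Put $B=(b/4)\kappa^{-1/(m+1)}$, so that the required lower bound is $bB\sigma$.

If $B\le1$, take $u=\sigma Y_1$. Lemma 2 with $j=1$, applied conditionally on $A$, gives $\Gamma_1u=\sigma\operatorname{var}(Y_1\mid A)\ge b\sigma\ge bB\sigma$.

Suppose now that $B>1$. The density of $Y$ is at most $K$, because it is a mixture of densities with that bound. The polynomials of degree at most $m+1$ therefore form a subspace of $L^2(Y)$ of dimension $\binom{m+1+d}{d}>k$. This subspace meets the one in Assumption 3 nontrivially. Choose $Q=\sum_\nu Q_\nu y^\nu$ in the intersection with $\|Q\|_1=1$. Since $|Q|\le1$ on the cube, $\|SQ\|\le\kappa$.

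For $|\nu|\le m+1$, define
$$
s_\nu=\max\{\|S(Y^\nu Q)\|,\ \sigma\}.
$$
We claim that $s_{\nu+e_i}>2Bs_\nu$ for some $i$ and some $|\nu|\le m$. Otherwise, since $s_0\le\kappa$, induction gives $s_\nu\le(2B)^{m+1}\kappa=(b/2)^{m+1}$ for all $|\nu|\le m+1$. But $|E(Y^\nu Q)|\le s_\nu$, so Lemma 2 would give
$$
b^{m+1}\le EQ^2=\sum_\nu Q_\nu E(Y^\nu Q)\le\max_\nu s_\nu\le(b/2)^{m+1},
$$
a contradiction.

For such a pair $(\nu,i)$, set $u=\sigma Y^\nu Q/s_\nu$. Then $\|u\|_1\le1$ and $\|Su\|\le\sigma$. Since $s_{\nu+e_i}>\sigma$, we have $\|S(Y_iu)\|=\sigma s_{\nu+e_i}/s_\nu>2B\sigma$. Finally, $|E(Y_i\mid A)|\le1/2$ gives
$$
\|\Gamma_iu\|\ge2B\sigma-\sigma/2\ge bB\sigma.\qquad∎
$$

### A.2 Proof of Theorem 1

*(a)* If $z(A)$ has $Ez^2\le1$, let $z_+$ and $z_-$ be its positive and negative parts, and put $\omega_\pm=z_\pm+1-Ez_\pm$. These functions are nonnegative, have mean one, and have second moment $1+\operatorname{var}(z_\pm)\le2$. Moreover,
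$$
z=\omega_+-\omega_-+(Ez)\cdot1. \tag{9}
$$
Thus $\mathcal D$ spans $L^2(A)$.

Let $u$ be bounded with $Su=0$. By Lemma 1, tilting by a small multiple of $u$ preserves the observed law. Identification gives $E\{\omega S(Yu)\}=0$ for all $\omega\in\mathcal D$, so $S(Yu)=0$. Since $Yu$ is again bounded, induction gives $S(Y^ju)=0$ for all $j$. Polynomials are uniformly dense in the continuous functions on $[-1/2,1/2]$, so $E(u\mid A,Y)=0$.

For the other parts we use the following form of the standard identification criterion:
$$
\sum_a\alpha_a\mu_a\text{ is identified}\quad\Longleftrightarrow\quad Y\sum_a\alpha_ap_a\in\mathcal V. \tag{10}
$$
To verify it, suppose $Y\sum_a\alpha_ap_a=\sum_a\lambda_ap_a$. An observationally equivalent law with visit probability $\pi'$ has conditional densities $p_a\pi/\pi'$. Multiplying the identity by $\pi/\pi'$ and integrating shows that its value of the target is $\sum_a\lambda_a$.

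Conversely, suppose $Y\sum_a\alpha_ap_a$ lies outside the finite-dimensional subspace $\mathcal V$ of $L^1$. The Hahn–Banach theorem gives a bounded $u$ that annihilates $\mathcal V$ but not this function. Tilting by a small multiple of $u$ changes the target and preserves the observed law.

*(b)* By (10), multiplication by $Y$ maps $\mathcal V$ into itself. Let $\chi$ be its characteristic polynomial, which has degree $l\le k$. Since $1=\sum_aP(A=a)p_a\in\mathcal V$, the Cayley–Hamilton theorem gives $\chi(Y)=0$ almost surely.

*(c)* Let $\mathcal V_0$ be the span of the differences $p_a-p_{a'}$. It has dimension $l-1$. Put $\mathcal U_0=\mathcal V$ and
$$
\mathcal U_j=\{v\in\mathcal V:Yv,\dots,Y^jv\in\mathcal V\}.
$$
If all differences are identified, then $\mathcal U_1\supset\mathcal V_0$. An element $v$ of $\mathcal U_j$ belongs to $\mathcal U_{j+1}$ exactly when $Y^jv\in\mathcal U_1$, which is at most one linear condition. Hence $\mathcal U_{l-1}$ contains some $f\ne0$.

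A nonzero polynomial in $Y$ is almost surely nonzero, so $f,Yf,Y^2f,\dots$ are linearly independent. It follows that
$$
\mathcal V=\{fQ(Y):\deg Q\le l-1\},\qquad\mathcal V_0=\mathcal U_1=\{fQ(Y):\deg Q\le l-2\}. \tag{11}
$$
Thus $p_a=fQ_a(Y)$, where the $Q_a$ share a nonzero coefficient of degree $l-1$. Rescaling $f$ makes them monic.

Conversely, such a representation gives the first equality in (11) by counting dimensions. Each $Q_a-Q_{a'}$ has degree at most $l-2$, so (10) applies.

*(d)* Apply (11) to $Y_1$. If $l\ge2$, then $f\in\mathcal V_0$, and identification for $Y_2$ gives $Y_2f=Q(Y_1)f$ for some polynomial $Q$. This puts positive probability on the curve $y_2=Q(y_1)$, which is impossible under a joint density. Hence $l=1$ and all the $p_a$ agree. The converse follows from (10). ∎

### A.3 Proofs of Theorem 2 and Corollary 1

Write $r=\sigma\kappa^{-1/(m+1)}$ and apply Lemma 3 at each $h\in\mathcal G$. After halving its lower bound, we may take the polynomial to have rational coefficients, by shrinking it slightly and then approximating. Choosing the first admissible pair $(u,i)$ in a fixed enumeration makes the choice measurable in $h$.

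Some index $i$ is chosen on a set $\mathcal G_1\subset\mathcal G$ with $E(W1_{\mathcal G_1})\ge w/d$. Set $u=0$ outside $\mathcal G_1$ and multiply $u$ by $\delta/4$. Then $P_u$ is a polynomial tilt and $E(Su)^2\le\delta/(16n)$. Since $0<1+Su\le2$, the function $\Delta$ of Lemma 1 satisfies
$$
\|\Delta(\cdot,h)\|\ge c_0r\quad(h\in\mathcal G_1),\qquad c_0=\delta b^2/64.
$$

At each $h\in\mathcal G_1$, apply (9) conditionally to $z=\Delta/\|\Delta\|$. Since $|E(z\mid h)|\le1$,
$$
\|\Delta(\cdot,h)\|\le|E(\omega_+\Delta\mid h)|+|E(\omega_-\Delta\mid h)|+|E(\Delta\mid h)|.
$$
One of the three rules $\omega_+,\omega_-,1$ therefore has $|E(\omega\Delta\mid h)|\ge c_0r/3$. There are six combinations of rule and sign, so one of them occurs on a set $\mathcal G_2\subset\mathcal G_1$ with $E(W1_{\mathcal G_2})\ge w/(6d)$.

Use that rule on $\mathcal G_2$ and $\omega=1$ elsewhere, and reset $u$ to zero outside $\mathcal G_2$. This leaves $\Delta$ unchanged on $\mathcal G_2$, makes it zero elsewhere, and does not increase $E(Su)^2$. Lemma 1 gives
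$$
L_n\{\theta_i(\omega);P,\mathcal N\}\ge\frac{c_0wr}{36d},
$$
which is (3). Taking $\kappa=\sigma$ gives (4).

For a fixed treatment level, use $\max_a|\Delta(a,h)|\ge\|\Delta(\cdot,h)\|$ instead. Partition $\mathcal G_1$ by the maximizing level and the sign of $\Delta$ at that level. One of the $2k$ parts has $W$-weighted probability at least $w/(2kd)$. Restricting $u$ to that part and applying Lemma 1 completes the proof of Theorem 2.

For Corollary 1, note that $k\ge\binom{m+d}{d}\ge(m+1)^d/d!$, and put $D'=\max\{2,D/(cw)\}$. In part (a), (4) gives $n^{1/(2m+2)}\le D'$, so $m+1\ge\log n/(2\log D')$. In part (b), apply (3) with $\max(\kappa,n^{-1/2})$ in place of $\kappa$ and let $n\to\infty$. This gives $\kappa\ge(D')^{-(m+1)}$. Both claims follow. ∎

### A.4 Proof of Theorem 3

*Coverage.* The kernel bound implies $\beta\le M$. Given $(H,A)$, the residual $R\beta-1$ has mean zero and variance at most $M$.

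Condition on the sampled values of $(H,A)$. The supremum of $|\mathbb P_n\{\lambda(R\beta-1)\}|$ over $\lambda\in\Lambda$ with $\|\lambda\|_n\le1$ is the empirical norm of the projection of the residual vector onto a space of dimension at most $N$. Its second moment is at most $MN/n$. Hence $P(\beta\notin\widehat{\mathcal B})\le1/49$.

The variable $R\beta\Omega Y_i$ has mean $\theta_i(\omega)$ and variance at most $M^2/4$. Its sample mean deviates by more than $4M/\sqrt n$ with probability at most $1/64$. The two error probabilities sum to less than $0.05$.

*Length.* For $v\in\widehat{\mathcal B}$ and a fixed $\lambda\in\Lambda$,
$$
\mathbb P_n(Rv\Omega Y_i)=\mathbb P_n\lambda+\mathbb P_n\{Rv(\Omega Y_i-\lambda)\}+\mathbb P_n\{\lambda(Rv-1)\}.
$$
The first term does not depend on $v$. The third is at most $7\sqrt{MN/n}\,\|\lambda\|_n$ in absolute value.

The second term is $\langle v,\mathbb P_nX\rangle_{\mathcal F}$, where $X=R(\Omega Y_i-\lambda)\,\mathsf k\{(H,C),\cdot\}$ and $\mathsf k$ is the kernel. We have $\|EX\|_{\mathcal F}=\operatorname{bias}(\lambda)$ and
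$$
E\|\mathbb P_nX-EX\|_{\mathcal F}^2\le\|\Omega Y_i-\lambda\|_2^2/n.
$$
Together with $\|v\|_{\mathcal F}\le M$, these bounds prove (7). Taking $\Lambda$ to be the span of a near-minimizer of $\Phi_n$ gives the upper bound in (8).

*Lower bound.* Let $Tv=E(Rv\mid A,H)$. Then
$$
\Phi_n=\inf_\lambda\ \max_{\|v\|_{\mathcal F}\le1,\ \|z\|_2\le\sigma}\big[E(Rv\Omega Y_i)-E\{\lambda(Tv-z)\}\big].
$$
The maximum is over a weakly compact convex set. The objective is continuous and affine in $\lambda$, and also in $(v,z)$. The minimax theorem gives
$$
\Phi_n=\max\{E(Rv\Omega Y_i):\ \|v\|_{\mathcal F}\le1,\ \|Tv\|_2\le\sigma\}.
$$

Take a maximizer $v$ and put $u=(\delta/4)\pi v$. Then $Su=(\delta/4)Tv$, so Lemma 1 applies. The tilted bridge is $\beta+(\delta/4)v$, so $P_u\in\mathcal M_M$. The change in the conditional mean can be written as
$$
\Delta=S(Y_iu)-E_{P_u}(Y_i\mid A,H)\,Su.
$$
Hence $E(\Omega\Delta)\ge(\delta/4)(\Phi_n-\sigma\sqrt M/2)$. Lemma 1 gives $\Phi_n\le(8/\delta)L_n+\sigma\sqrt M/2$, which completes (8). ∎

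### A.5 Proof of Theorem 4

*Lower bound.* On the cube, derivatives of $y^\nu$ of any fixed order are bounded uniformly in $\nu$, because $|y_i|\le1/2$. The Leibniz rule gives $\|\beta u\|_{\mathcal F}\le C_1\|\beta\|_{\mathcal F}\|u\|_1$ for all polynomials $u$, with $C_1$ independent of the degree. After replacing $\delta$ by $\min(\delta,1/C_1)$, all polynomial tilts of any $P\in\mathcal P_k$ lie in $\mathcal M_M$. Theorem 2 applies with $w=1$ and $K=2$.

*Upper bound in (a).* Let $\varphi_j$ be the orthonormal Legendre polynomials on $[-1/2,1/2]$. They satisfy $|\varphi_j|\le\sqrt{2j+1}\le2^j$ and
$$
y\varphi_j=\gamma_{j+1}\varphi_{j+1}+\gamma_j\varphi_{j-1},\qquad0\le\gamma_j\le1/2,\quad\gamma_0=0.
$$
Put $\varphi_\nu(y)=\prod_i\varphi_{\nu_i}(y_i)$. Since $\binom{m+d}{d}\le k$, the discrete cosine basis supplies orthonormal functions $\psi_\nu(A)$, for $|\nu|\le m$, with $\psi_0=1$ and $|\psi_\nu|\le\sqrt2$. Define
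$$
p(y\mid a)=\sum_{|\nu|\le m}\varepsilon^{|\nu|}\varphi_\nu(y)\psi_\nu(a). \tag{12}
$$
This integrates to one, and $|p(y\mid a)-1|\le\sqrt2\{(1-2\varepsilon)^{-d}-1\}\le1/2$ for $\varepsilon\le\varepsilon_0(d)<1/2$. With the given bridge, (12) defines a law in $\mathcal P_k$. Under this law $Y$ is uniform, and $E\{\psi_\nu(A)\mid Y\}=\varepsilon^{|\nu|}\varphi_\nu(Y)$.

Fix $i$ and $\omega\in\mathcal D$. Let $\omega_\nu=E(\omega\psi_\nu)$, with $\omega_\nu=0$ if $|\nu|>m$ or $\nu$ has a negative entry. The recurrence gives
$$
Y_iE(\omega\mid Y)=\sum_{|\nu|\le m+1}\varepsilon^{|\nu|}\lambda_\nu\varphi_\nu(Y),\qquad
\lambda_\nu=\varepsilon^{-1}\gamma_{\nu_i}\omega_{\nu-e_i}+\varepsilon\gamma_{\nu_i+1}\omega_{\nu+e_i}.
$$
Bessel's inequality yields $(\sum_\nu\lambda_\nu^2)^{1/2}\le\sqrt2/\varepsilon$.

Set $\lambda=\sum_{|\nu|\le m}\lambda_\nu\psi_\nu$, so that $\|\lambda\|_2\le\sqrt2/\varepsilon$. Only terms of degree $m+1$ remain in $E(\omega Y_i-\lambda\mid Y)$, so (6) gives $\operatorname{bias}(\lambda)\le\sqrt2\,\varepsilon^m$. Apply (7) with $\Lambda=\operatorname{span}(\lambda)$ and $\varepsilon=\varepsilon_0n^{-1/(2m+2)}$. The expected length is at most $Cr_n(k,d)$, with $C$ independent of $n$, $k$, $i$ and $\omega$.

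*Part (b).* Let $A$ be uniform on $[0,1]$. Index its cosine basis by all multi-indices, with $\psi_0=1$, and extend the sum (12) to all $\nu$. The same bound shows that the series converges uniformly to a density at most two.

The canonical correlations are now the numbers $\varepsilon^{|\nu|}$. Take $\varepsilon=\varepsilon_0\kappa^{1/(m+1)}$. Then at most $\binom{m+d}{d}\le k$ of them exceed $\kappa$, so Assumption 3 holds. The function $\lambda=\sum_\nu\lambda_\nu\psi_\nu$ solves (1) exactly and has norm at most $\sqrt2/\varepsilon$. The claim follows from (7). ∎

### A.6 Proof of Proposition 1 and verification of Example 3

*(a)* Evaluation at the doses is injective on polynomials of degree at most $q$. There are therefore numbers $D_{aa'}$ such that $\partial_iQ(x_a)=\sum_{a'}D_{aa'}Q(x_{a'})$ for all such polynomials. Apply this to the degree-$q$ Taylor polynomial of $x\mapsto e^{\varepsilon x^\top y}$. The remainder and its gradient are $O(\varepsilon^{q+1})$ at the doses, uniformly over the cube. Hence
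$$
y_ie^{\varepsilon x_a^\top y}=\varepsilon^{-1}\sum_{a'}D_{aa'}e^{\varepsilon x_{a'}^\top y}+O(\varepsilon^q). \tag{13}
$$

Define $\lambda(a')=\varepsilon^{-1}\sum_a\omega(a)D_{aa'}Z_{a'}/Z_a$. The $Z_a$ are bounded above and below uniformly in $p_0$ and $\varepsilon$, and $\sum_a\omega(a)=k$. Thus $\|\lambda\|_2=O(1/\varepsilon)$. By (6) and (13),
$$
\operatorname{bias}(\lambda)\le\int\Big|\frac1k\sum_a\{\omega(a)y_i-\lambda(a)\}\,p(y\mid a)\Big|\,dy=O(\varepsilon^q).
$$
Now apply (7).

*(b)* Use the Lagrange differentiation matrix for the $k$ equally spaced nodes. Its error at a node, for a smooth function $G$ on $[0,1]$, is at most $\|G^{(k)}\|_\infty/k!$. The remainder in (13) is thus at most $C/k!$.

The barycentric weights of equally spaced nodes are signed binomial coefficients, so the off-diagonal entries satisfy $|D_{aa'}|\le k2^k$. Each row sums to zero, so the diagonal entries are at most $k^22^k$ in absolute value. Also $e^{-1/2}\le Z_a\le e^{1/2}$. The same choice of $\lambda$ gives
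$$
E_P|\widehat I|\le C/k!+C^kn^{-1/2}.
$$
For the stated $k$, we have $k!=n^{1+o(1)}$ and $C^k=n^{o(1)}$. ∎

*Example 3.* Since $F$ is invertible, each block of $d$ consecutive vectors $F^j\xi$ is a basis. The doses therefore contain the Minkowski sum of $q=\lfloor\ell/d\rfloor$ sets, each consisting of zero and a basis.

We show by induction on $q$ that no nonzero polynomial $Q$ of degree at most $q$ vanishes on such a sum. This is clear for constant $Q$. Otherwise some basis vector $v$ of the last set makes $Q(\cdot+v)-Q(\cdot)$ nonzero, because a polynomial that is periodic in $d$ independent directions is constant. This difference has degree at most $q-1$. By induction it is nonzero at some point $x$ in the sum of the first $q-1$ sets, so $Q(x)$ or $Q(x+v)$ is nonzero. ∎
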